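# Causal Discovery in a Binary Exclusive-or Skew Model with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The binary exclusive-or skew acyclic model (BExSAM) writes each variable as a Boolean function of earlier variables, flipped by an independent biased noise. We ask whether acyclicity can be dropped. We require only that the equations have a unique solution under every intervention. If the log-odds of the noise rates have distinct subset sums, we prove that the observational distribution determines the cyclic graph, all functions and all noise rates. In linear non-Gaussian models, by contrast, feedback loops can be reversed without changing the distribution. For bounded in-degree and noise rates drawn independently from bounded densities, we give an algorithm that recovers all functions exactly, with high probability, in polynomial time. It needs neither faithfulness nor a bound on out-degrees. Some condition on the rates is necessary: when they are all equal, $(d/11)^{2^{d-1}}$ such models on $d$ variables can share one distribution.

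## 1 Introduction

Restrictions on how noise enters a structural equation can make a causal graph identifiable from observations. Well-known examples are linear non-Gaussian models [2] and discrete additive noise models [3]. For binary data, Inazumi et al. [1] introduced BExSAM, in which arbitrary Boolean functions are perturbed by skew exclusive-or (EXOR) noises. They estimate it by repeatedly finding and removing a sink, that is, a variable without children.

Binary data often come from systems with feedback, where there may be no sink. The linear theory is discouraging here. Feedback loops of a linear non-Gaussian model can be reversed without changing the distribution [6], and the same happens for additive noise modulo 3. It is therefore natural to ask what remains identifiable when the acyclicity of BExSAM is removed. To our knowledge, this has not been studied.

We show that the whole model remains identifiable, provided that interventions have unique outcomes and the noise rates are generic. The reason lies in the two-valued alphabet. With generic rates, a loop can be reversed only if each of its edges acts by EXOR. We prove that such a loop always makes some intervention ill-defined, whatever other edges are present.

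Section 2 reviews earlier work. Section 3 defines the model and proves identifiability. Section 4 gives a polynomial-time algorithm for sparse models with randomly drawn noise rates. Section 5 examines the limits of these results. Proofs are in the appendices.

## 2 Related Work

Multivariate identifiability for discrete additive noise has been studied on acyclic graphs [1], [4]. Gao and Aragam [11] learn acyclic discrete networks efficiently under conditions on conditional entropies.

For feedback, Lacerda et al. [6] showed that the models equivalent to a linear non-Gaussian model arise by permuting its equations. They obtained uniqueness among stable models when the cycles are disjoint. Dai et al. [7] characterized equivalence with latent variables. Other recent work recovers the graph of strongly connected components, which is common to the whole equivalence class [8], [9]. Mooij et al. [10] studied identifiability of non-linear loops on two continuous variables. We recover every edge inside arbitrarily overlapping cycles, and we borrow the permutation argument of [6] as one step.

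Our first step is a form of binary independent component analysis. Yeredor [12] treated linear EXOR mixtures. Painsky et al. [13] recovered independent bits from an arbitrary invertible mixture by sorting its $2^d$ exact probabilities, and we reuse their observation in Theorem 2. Our algorithm uses only sampled means and covariances. Its test is inspired by the Darmois–Skitovich theorem, and by the fact that the sources of a DAG are simplicial in its graph of marginal dependences [14].

Our models turn out to be the unique sink orientations of the cube of Szabó and Welzl [15]. There are $d^{\Theta(2^d)}$ of them [16]. The same objects occur in the theory of processes without causal order [19], [20]. We have not found Theorem 1 in either literature.

## 3 Proposed Model

### 3.1 BExSAM with Feedback

Let $V=\{1,\dots,d\}$, and let $\oplus$ denote EXOR.

**Definition 1.** A *model* is a system

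$$x_k=f_k(x)\oplus e_k\qquad(k\in V),$$

where $f_k:\{0,1\}^d\to\{0,1\}$ does not depend on $x_k$. The noises $e_k$ are independent and skew, meaning that $p_k=P(e_k=1)\in(0,1/2)$. The graph has an edge $j\to k$ if $f_k$ depends on $x_j$. ∎

A BExSAM is a model whose graph is acyclic. Put $s_k(x)=x_k\oplus f_k(x)$, so that the equations read $s(x)=e$.

**Definition 2.** A model is *solvable* if $s$ is a bijection. It is *well-posed* if, for every $I\subseteq V$ and all values of $x_I$ and $e_{V\setminus I}$, the equations outside $I$ have exactly one solution. Equivalently, each map $x\mapsto(x_I,s_{V\setminus I}(x))$ is a bijection. ∎

Well-posedness is the standard requirement that a structural causal model be *simple* [5]. Every BExSAM is well-posed. The following test is the Szabó–Welzl condition [15] in our notation.

**Lemma 1.** A model is well-posed if and only if, for all $x\ne y$, some $k$ satisfies $x_k\ne y_k$ and $f_k(x)=f_k(y)$.

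*Proof.* See Appendix A. □

Direct the edge of the cube at $x$ in direction $k$ away from $x$ when $s_k(x)=1$. We call this the *orientation* of the model. By [15], the model is well-posed exactly when every face of the cube has a unique sink in this orientation.

**Example 1.** For odd $d\ge3$, with indices modulo $d$, consider the ring

$$x_k=\bar x_{k+1}\,x_{k+2}\oplus e_k .$$

Its graph is strongly connected. The map $s$ is Daemen's permutation $\chi$ [21], and the case $d=3$ is the process of [19] up to relabeling.

This model is well-posed. Suppose that Lemma 1 fails for $x\neq y$, and let $D$ be the set where they differ. If $k\in D$ and $k+2\notin D$, then $f_k(x)\neq f_k(y)$ forces $k+1\in D$ and $x_{k+2}=y_{k+2}=1$. But then $f_{k+1}(x)=f_{k+1}(y)=0$, a contradiction. So $D$ is closed under adding 2, which gives $D=V$. Now $f_k(x)\ne f_k(\bar x)$ for all $k$ forces $x$ to alternate around an odd ring, which is impossible.

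Sink removal cannot start in Example 1. It cannot in general be rescued by working separately in each context. Mackey's counterexample to Keller's conjecture [18] gives a well-posed model on eight variables in which flipping any variable, at any point, changes some function. The translation is explained in [17].

### 3.2 Characterization

**Definition 3.** An edge $j\to k$ is an *EXOR edge* if flipping $x_j$ flips $f_k(x)$ at every $x$. ∎

**Theorem 1.** In a well-posed model, if a directed path of EXOR edges leads from $j$ to $k$, then there is no edge $k\to j$. In particular, the EXOR edges form no directed cycle.

*Proof.* See Appendix A. □

For a cycle with no further edges among its variables, this is immediate. The content of the theorem is that additional non-linear edges can never repair such a cycle.

Define the log-odds $\theta_k=\ln\{(1-p_k)/p_k\}>0$.

**Assumption 1.** The $2^d$ subset sums of $\theta_1,\dots,\theta_d$ are distinct. ∎

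This excludes a closed set of noise rates of measure zero. The excluded set does not depend on the functions.

**Theorem 2.** Let a solvable model satisfy Assumption 1.

1. The solvable models with the same distribution are exactly those given by
$$s'_{\pi(k)}=s_k,\qquad p'_{\pi(k)}=p_k,$$
where $\pi$ is a permutation of $V$ such that $\pi(k)\to k$ is an EXOR edge whenever $\pi(k)\ne k$.
2. If the model is well-posed, no other solvable model has its distribution.

*Proof.* See Appendix B. □

Part 2 identifies the graph, the functions and the noise rates, and hence all interventional and counterfactual distributions. The competing model need not be well-posed or satisfy Assumption 1.

**Example 2.** The model

$$x_1=x_2\oplus e_1,\qquad x_2=x_1\oplus x_3\oplus e_2,\qquad x_3=x_2\oplus e_3$$

is solvable and has two cycles of EXOR edges. Under Assumption 1, its equivalence class has three members. It is not well-posed, since after an intervention on $x_3$ the other equations have zero or two solutions.

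## 4 Proposed Algorithm

### 4.1 Problem Setting

We observe $n$ independent samples from a well-posed model. We wish to find all its functions with probability at least $1-\delta$, where $0<\delta<1$.

**Assumption 2.** Each $f_k$ depends on at most $K$ variables, where $1\le K<d$. After the functions are fixed, the rates $p_k$ are drawn independently from densities on $(0,1/2)$ that are bounded by $\rho$. The bounds $K$ and $\rho$ are known. ∎

Necessarily $\rho\ge2$. The case $\rho=2$ is the uniform sampling of rates used in the experiments of [1]. Larger $\rho$ covers small random perturbations of arbitrary rates.

A *residual* is a function $r(x)=(-1)^{x_k\oplus u(x)}$, where $u$ is a Boolean function of at most $K$ variables other than $x_k$. Let $\mathcal R$ be the set of residuals. Its size is at most

$$N=2^{2^K}d^{K+1}.$$

It contains the *true noises* $\sigma_k=(-1)^{s_k(x)}$. These are independent, with means $\mu_k=1-2p_k$.

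### 4.2 Outline of Proposed Algorithm

Since there may be no sink, we look for the noises directly. For generic rates, two functions that are both correlated with a true noise are correlated with each other. A positively biased residual that is not a true noise fails this property. To measure the failure, define

$$S(r)=\max_{g\in\mathcal R,\ h\in\mathcal R\cup\{rg\}}\Big\{\tau\,\big|\operatorname{cov}(r,g)\operatorname{cov}(r,h)\big|-\big|\operatorname{cov}(g,h)\big|\Big\}.$$

We use the constants

$$\eta=\frac{\delta}{8\rho d},\qquad \omega=\eta^{2K+2},\qquad \tau=\Big(\frac{\delta}{8\rho N^3}\Big)^2,$$

$$\lambda=\Big(\frac{\delta}{4N^2(2\rho)^K}\Big)^2,\qquad \zeta=\frac{\tau\eta^2\omega^2}{2^{K+3}},\qquad \gamma=\tau(\omega\lambda\zeta)^2 .$$

Hats denote quantities computed from the empirical distribution.

> **Main algorithm**
>
> 1. Compute the sample means of all residuals and of all products of two residuals.
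> 2. Keep each $r\in\mathcal R$ with $\hat{\mathbb E}r>3\eta/2$ and $\hat S(r)<\gamma/2$.
> 3. Join a kept $r$ to $k\in V$ if flipping $x_k$ always flips $r$. Find a perfect matching in this bipartite graph, or report failure.
> 4. If $r$ is matched to $k$, output $f_k=x_k\oplus\frac{1-r}{2}$ and $\hat p_k=\frac{1-\hat{\mathbb E}r}{2}$.

### 4.3 Finding the Noises and Functions

The following lemma takes over the role that a causal order plays in acyclic models.

**Lemma 2.** In a well-posed model, fix $T\subseteq V$ and the value of $e_{V\setminus T}$. Then $e_T\mapsto x_T$ is a bijection.

*Proof.* See Appendix A. □

Our replacement for a sink criterion is as follows.

**Theorem 3.** For a well-posed model under Assumption 2, the following statements hold together with probability at least $1-3\delta/4$ over the rates.

1. Every true noise satisfies $\mathbb E\sigma_k\ge2\eta$ and $S(\sigma_k)\le0$.
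2. Every other residual $r$ with $\mathbb Er\ge\eta$ satisfies $S(r)\ge\gamma$.

*Proof.* See Appendix C. □

Part 2 has two cases. A false residual may depend noticeably on two true noises, and these form an uncorrelated pair $(g,h)$. Otherwise it is close to a noisy copy of one true noise $\sigma_j$. Then $\sigma_j$ and $r\sigma_j$ form a nearly uncorrelated pair, which is why $h=rg$ is allowed in the score.

### 4.4 Computational Complexity

**Theorem 4.** For a well-posed model under Assumption 2, let $n=\lceil800\gamma^{-2}\ln(16N^2/\delta)\rceil$. With probability at least $1-\delta$ over the rates and the data, the algorithm returns every $f_k$ exactly, and every $p_k$ to within $\gamma$. Its sample size and number of arithmetic operations are at most

$$2^{O(2^K)}\,(\rho d/\delta)^{O(K)} .$$

*Proof.* See Appendix D. □

For fixed $K$, this is polynomial in $d$, $\rho$ and $1/\delta$. The procedure of [1] and the method of [13] both work with a table of size $2^d$.

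## 5 Theoretical Evaluation

### 5.1 A Worked Example

Take Example 1 with $d=3$ and $p=(1/3,1/4,1/6)$, so that the odds are $2,3,5$.

| $x$ | 000 | 100 | 010 | 001 | 110 | 011 | 101 | 111 |
|---|---|---|---|---|---|---|---|---|
| $72P(x)$ | 30 | 5 | 2 | 3 | 15 | 10 | 6 | 1 |
| $\max P/P(x)$ | 1 | 6 | 15 | 10 | 2 | 3 | 5 | 30 |

The noise with odds 2 is active exactly where the last row is even, namely at 100, 001, 110 and 111. The indicator of this set is $x_1\oplus\bar x_2x_3$. Only $x_1$ always flips it, so it is the noise of $x_1$, and $f_1=\bar x_2x_3$. The other two equations follow in the same way.

### 5.2 Equal Noise Rates

Assumption 1 cannot simply be omitted. In Example 1, the Hamming weight of $s(x)$ is

$$|s(x)|=|x|+\#(001)-\#(101),\tag{1}$$

where $\#$ counts cyclic occurrences of a pattern in $x$. Since $\#(001)=\#(100)$, the mirror ring $f'_k=\bar x_{k-1}x_{k-2}$ gives the same weight. With equal rates the two rings therefore have the same distribution, although every edge is reversed. Much larger ambiguities exist.

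**Theorem 5.** Let all rates equal a common $p\in(0,1/2)$.

1. If the orientation of a solvable model has no directed cycle, no other solvable model has its distribution. This applies to every BExSAM.
2. Some distribution is induced by at least $(d/11)^{2^{d-1}}$ distinct well-posed models.

*Proof.* See Appendix E. □

There are at most $d!\,2^{2^d}$ acyclic choices of the functions. For large $d$, a single equivalence class with feedback thus outnumbers all of them.

### 5.3 Necessary Sample Size

Near-ties among random rates rule out a sample size logarithmic in $d$.

**Proposition 1.** Let the rates be independent and uniform on $(0,1/2)$. Suppose that an estimator recovers the functions with probability at least $3/4$ for every well-posed model of in-degree at most 2. Then it uses $\Omega(d)$ samples.

*Proof.* See Appendix F. □

## 6 Discussion

Theorem 2 does not extend to all alphabets. Modulo 3, the system

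$$x_1=x_3+e_1,\qquad x_2=x_1+e_2,\qquad x_3=2x_2+e_3$$

can be rewritten as

$$x_3=x_1-e_1,\qquad x_1=x_2-e_2,\qquad x_2=2x_3+e_3 .$$

Both systems are well-posed and have opposite graphs. They induce the same distribution for all noise laws. We do not know what happens for even moduli greater than 2.

Well-posedness is a real restriction. Two binary variables may influence each other, but Lemma 1 forbids both influences from being active at the same values of the remaining variables. We also assume that there are no hidden confounders.

Assumption 1 is sufficient, and we have not determined the exact set of rates that guarantees identifiability. The exponents in Theorem 4 are large and far from the lower bound of Proposition 1. We have run no experiments and make no claim about practical performance.

## 7 Conclusion

For binary models with skew EXOR noises whose log-odds have distinct subset sums, acyclicity can be replaced by the requirement that every intervention has a unique outcome. The full model is then identifiable. With bounded in-degree and independently drawn rates of bounded density, it can be learned in polynomial time. With equal rates, feedback can produce doubly exponential equivalence classes.

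## Appendix A: Proofs of Lemmas 1 and 2 and Theorem 1

**Lemma 1.** Suppose that distinct $x,y$ have the same image under $x\mapsto(x_I,s_{V\setminus I}(x))$. Every $k$ with $x_k\ne y_k$ lies outside $I$ and has $s_k(x)=s_k(y)$. Hence $f_k(x)\ne f_k(y)$ for all such $k$.

Conversely, suppose that $f_k(x)\ne f_k(y)$ whenever $x_k\ne y_k$. Then $x$ and $y$ have the same image for $I=\{k:x_k=y_k\}$. □

**Lemma 2.** Both $x\mapsto s(x)$ and $x\mapsto(x_T,s_{V\setminus T}(x))$ are bijections. Hence so is $(e_T,e_{V\setminus T})\mapsto(x_T,e_{V\setminus T})$. □

**Theorem 1.** Take a shortest path that violates the claim, and relabel it $1\to2\to\dots\to m$. Thus $m\ge2$, all these edges are EXOR edges, and $f_1$ depends on $x_m$. By minimality, $f_i$ does not depend on $x_j$ when $1\le i<j\le m$ and $(i,j)\ne(1,m)$.

In particular, $x_m$ is the only variable of the path on which $f_1$ depends. Fix the variables off the path at values for which $f_1$ changes with $x_m$. On this subcube,

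$$f_1=x_m\oplus a_1,\qquad f_i=x_{i-1}\oplus a_i(x_1,\dots,x_{i-2})\quad(2\le i\le m),$$

where $a_1$ and $a_2$ are constants.

Let $x$ be the point of the subcube with $x_1=\dots=x_m=0$. Define a second point $y$ of the subcube by setting $y_1=y_m=1$ and, successively for $i=2,\dots,m-1$,

$$y_i=1\oplus f_{i+1}(x)\oplus a_{i+1}(y_1,\dots,y_{i-1}).$$

This choice gives $f_i(y)\ne f_i(x)$ for $3\le i\le m$. The same holds for $i=2$ because $y_1\ne x_1$, and for $i=1$ because $y_m\ne x_m$. The distinct points $x,y$ differ only on the path, so this contradicts Lemma 1. □

## Appendix B: Proof of Theorem 2

For any solvable model, $P(x)=\prod_kp_k^{s_k(x)}(1-p_k)^{1-s_k(x)}$. The maximum is attained where $s(x)=0$. Hence the distribution determines

$$W(x)=\ln\frac{\max P}{P(x)}=\sum_k\theta_ks_k(x).\tag{2}$$

Since $s$ is a bijection,

$$\sum_xt^{W(x)}=\prod_k(1+t^{\theta_k})\qquad(t>0).$$

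The smallest positive exponent on the left is $\min_k\theta_k$. Dividing by the corresponding factor and repeating recovers the multiset of log-odds. This step does not use Assumption 1.

Let $(f',p')$ be a solvable model with the same distribution. Then $\theta'_{\pi(k)}=\theta_k$ for some permutation $\pi$. By (2),

$$\sum_k\theta_ks_k(x)=\sum_k\theta_ks'_{\pi(k)}(x)\quad\text{for every }x.$$

Assumption 1 gives $s'_{\pi(k)}=s_k$. Flipping $x_{\pi(k)}$ always flips $s'_{\pi(k)}$, and so it always flips $s_k$. If $\pi(k)\ne k$, this says that $\pi(k)\to k$ is an EXOR edge.

Conversely, let $\pi$ have this property. Then $f'_{\pi(k)}=x_{\pi(k)}\oplus s_k$ does not depend on $x_{\pi(k)}$. With $p'_{\pi(k)}=p_k$, these functions define a solvable model with the same distribution. This proves part 1.

A nontrivial cycle of $\pi$ gives a directed cycle of EXOR edges. Part 2 therefore follows from Theorem 1. □

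## Appendix C: Proof of Theorem 3

The means $\mu_k$ are independent, with densities at most $\rho/2$ on $(0,1)$. We first record an elementary anti-concentration bound. Its probability and expectations refer to the rates.

**Lemma 3.** Let $Q$ be a fixed multilinear polynomial in $m$ of the $\mu_k$, whose largest absolute coefficient is $b>0$. Then

$$\Pr(|Q|<\lambda b)\le(2\rho)^m\sqrt\lambda .$$

*Proof.* By Markov's inequality, it suffices to show that $\mathbb E|Q|^{-1/2}\le(2\rho)^mb^{-1/2}$. We use induction on $m$, the case $m=0$ being trivial.

Write $Q=Q_0+\mu Q_1$, where $\mu$ is the last variable. Condition on the other variables, and put $M=\max(|Q_0|,|Q_1|)$.

If $|Q_1|\ge M/2$, we use $\int_0^1|t-c|^{-1/2}dt\le2\sqrt2$, valid for every real $c$. It bounds the conditional expectation of $|Q|^{-1/2}$ by $2\rho M^{-1/2}$. If $|Q_1|<M/2$, then $|Q|\ge M/2$, and the same bound holds.

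One of $Q_0,Q_1$ has largest absolute coefficient $b$, and its absolute value is at most $M$. Apply the induction hypothesis to it. □

Because the model is solvable, every function of $x$ is a function of $\sigma=(\sigma_1,\dots,\sigma_d)$. Its mean is therefore multilinear in $\mu$. Writing $g=g_0+\sigma_jg_1$, where $g_0,g_1$ do not involve $\sigma_j$, gives

$$\operatorname{cov}(\sigma_j,g)=(1-\mu_j^2)\,\frac{\partial\,\mathbb Eg}{\partial\mu_j}.\tag{3}$$

We define three events for the rates, each failing with probability at most $\delta/4$.

**Event 1: all $p_k$ lie in $[\eta,1/2-\eta]$.** The failure probability is at most $2\rho\eta d=\delta/4$. On this event,

$$\mu_k\ge2\eta,\qquad 1-\mu_k^2\ge2\eta\ge2\omega .\tag{4}$$

By Lemma 2, every value of $x_T$ then has probability at least $\eta^{|T|}$. Hence every non-constant $\pm1$-valued function $h$ of at most $2K+2$ variables satisfies

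$$1-(\mathbb Eh)^2=4P(h=1)P(h=-1)\ge2\omega.\tag{5}$$

**Event 2: $S(\sigma_j)\le0$ for all $j$.** Fix $j$ and a pair $(g,h)$, and condition on all means except $\mu_j$. The quantities $\mathbb Eg$, $\mathbb Eh$ and $\mathbb E[gh]$ are affine in $\mu_j$. Let $\alpha,\beta$ be the slopes of the first two.

If $\alpha\beta=0$, then by (3) the term of this pair in $S(\sigma_j)$ is not positive. Otherwise $\operatorname{cov}(g,h)=-\alpha\beta\,q(\mu_j)$ for a monic quadratic $q$, and a positive term requires $|q(\mu_j)|<\tau$. This places $\mu_j$ within $\sqrt\tau$ of the real part of a root of $q$, which has probability at most $2\rho\sqrt\tau$.

There are at most $dN(N+1)\le N^3$ triples $(j,g,h)$. The failure probability is thus at most $2\rho\sqrt\tau N^3=\delta/4$.

Events 1 and 2 give part 1.

**Event 3: large coefficients give large derivatives.** For each residual $r$, fix a set $T$ of $K+1$ variables containing those on which it depends. Write

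$$\Phi(z)=\mathbb E[r\mid\sigma_T=z]=\sum_{A\subseteq T}c_A\prod_{i\in A}z_i .$$

The coefficients $c_A$ depend only on $\mu_{V\setminus T}$, and $\mathbb Er=\Phi(\mu_T)$.

The residual $r$ takes each sign on half of the values of $x_T$. By Lemma 2, the same is true on the values of $\sigma_T$, for every fixed value of $\sigma_{V\setminus T}$. Hence

$$c_\emptyset=0.\tag{6}$$

Put $b_j=\max_{A\ni j}|c_A|$. Event 3 is that

$$|\partial_j\Phi(\mu_T)|\ge\lambda b_j\quad\text{for all }r\in\mathcal R\text{ and }j\in T.\tag{7}$$

Given $\mu_{V\setminus T}$, this derivative is a multilinear polynomial in $K$ means, with largest absolute coefficient $b_j$. There are at most $N(K+1)\le N^2$ pairs $(r,j)$. By Lemma 3, the failure probability is at most $N^2(2\rho)^K\sqrt\lambda=\delta/4$.

**Proof of part 2.** Assume Events 1 and 3. Let $r$ be a residual with $\mathbb Er\ge\eta$ that is not a true noise.

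*Case 1: two distinct indices $i,j\in T$ have $b_i,b_j\ge\zeta$.* Take $g=\sigma_i$ and $h=\sigma_j$, which are uncorrelated. By (3), (4) and (7), each has covariance at least $\omega\lambda\zeta$ with $r$ in absolute value. Hence $S(r)\ge\gamma$.

*Case 2: some $j\in T$ satisfies $b_i<\zeta$ for all $i\in T\setminus\{j\}$.* Every nonempty $A\ne\{j\}$ contains such an $i$. Together with (6), this gives

$$\Phi(z)=c_{\{j\}}z_j+\Psi(z),\qquad|\Psi(z)|\le2^{K+1}\zeta\quad\text{on }\{\pm1\}^T.$$

Take $g=\sigma_j$ and $h=r\sigma_j$. Put $\nu=\mathbb Eh$ and $\kappa=\operatorname{cov}(g,h)=\mathbb Er-\mu_j\nu$. The term $c_{\{j\}}z_j$ cancels in $\kappa$, so

$$|\kappa|=\big|\mathbb E\Psi(\sigma_T)-\mu_j\mathbb E[\sigma_j\Psi(\sigma_T)]\big|\le2^{K+2}\zeta=\frac{\tau\eta^2\omega^2}{2}\le\frac{\eta\omega}{2}.$$

It follows that $|\nu|\ge|\mu_j\nu|\ge\eta-|\kappa|\ge\eta/2$.

We have $r\ne\sigma_j$ by assumption, and $r\ne-\sigma_j$ because $\mathbb Er>0$. Thus $h$ is a non-constant function of at most $2K+2$ variables, and (5) applies to it. Using (4) and (5),

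$$|\operatorname{cov}(r,g)|=|\nu(1-\mu_j^2)-\mu_j\kappa|\ge\eta\omega/2,$$

$$|\operatorname{cov}(r,h)|=|\mu_j(1-\nu^2)-\nu\kappa|\ge2\eta\omega .$$

Therefore

$$S(r)\ge\tau\eta^2\omega^2-|\kappa|\ge\frac{\tau\eta^2\omega^2}{2}\ge\zeta\ge\gamma.\qquad\square$$

## Appendix D: Proof of Theorem 4

Put $\varepsilon=\gamma/20$. Step 1 estimates at most $2N^2$ means of $\pm1$-valued functions. By Hoeffding's inequality, all errors are at most $\varepsilon$, except with probability

$$4N^2\exp(-n\varepsilon^2/2)\le\delta/4.$$

These means determine every covariance in the score, because $h=rg$ gives $rh=g$ and $gh=r$. Each covariance then has error at most $3\varepsilon$. True and empirical covariances lie in $[-1,1]$, so each score has error at most $9\varepsilon<\gamma/2$. Also $\varepsilon<\eta/2$.

By Theorem 3, with total probability at least $1-\delta$, step 2 keeps exactly $\sigma_1,\dots,\sigma_d$.

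Matching each $\sigma_k$ to $k$ is a perfect matching in step 3. Any other perfect matching would give a cycle of EXOR edges, as in Appendix B, contrary to Theorem 1. Step 4 therefore returns the true functions and the stated estimates of the rates.

Steps 1 and 2 take $O(KnN^2+N^3)$ operations. Step 3 inspects $d$ truth tables of size $2^{K+1}$ and solves one bipartite matching problem. Substituting the constants of Section 4.2 gives the bound. □

## Appendix E: Proof of Theorem 5

By the first step of Appendix B, any solvable model with the same distribution also has all rates equal to $p$. By (2), two such models have the same distribution exactly when $|s(x)|=|s'(x)|$ for all $x$. In other words, their orientations have the same out-degrees.

**Part 1.** Consider the cube edges on which two such orientations disagree, directed according to $s$. At every vertex, as many of them enter as leave. If there are any, they contain a directed cycle. This proves the first claim.

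Now suppose that the orientation of a BExSAM has a directed cycle. Among the variables that change along it, let $x_k$ be the first in a causal order. Then $f_k$ is constant along the cycle. Every step in direction $k$ moves $x_k$ to the value $f_k$, so $x_k$ cannot return. This is a contradiction.

**Part 2.** We use the flipped-matching construction from [16]. For a perfect matching $M$ of the cube, let $f_k(x)=1$ exactly when the edge at $x$ in direction $k$ belongs to $M$. Then $f_k$ does not depend on $x_k$, the vector $f(x)$ has weight one, and $s(x)$ is the partner of $x$ in $M$. Distinct matchings give distinct models.

Suppose that Lemma 1 fails for $x\ne y$. Then $f(x)$ and $f(y)$ differ wherever $x$ and $y$ do, so $x$ and $y$ differ in at most two coordinates. One coordinate is impossible, since $f_k$ does not depend on $x_k$. With two coordinates, $f(x)\oplus f(y)=x\oplus y$, so $x$ and $y$ have the same partner. This is also impossible, and the model is well-posed.

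Since $|s(x)|=|x|\pm1$, these models induce at most $2^{2^d}=4^L$ distributions, where $L=2^{d-1}$.

The cube is $d$-regular and bipartite, with $L$ vertices on each side. The permanent of an $L\times L$ doubly stochastic matrix is at least $L!/L^L$ [22]. Hence the cube has at least

$$d^LL!/L^L\ge(d/2.75)^L$$

perfect matchings. Some distribution is therefore shared by at least $(d/11)^L$ of the models. □

## Appendix F: Proof of Proposition 1

Let $m=\lfloor d/3\rfloor\ge648$, and form $m$ disjoint triples of variables. On each triple, place the ring of Example 1 or its mirror, according to an independent fair coin. Give the remaining variables the zero function. The resulting model is well-posed and has in-degree 2. Reveal the rates to the estimator.

Each $\theta_k$ has density at least $1/3$ on $(0,1]$. For $w\le1/2$, the three log-odds of a triple therefore lie within $w$ of each other with probability at least $\frac16(w/3)^2=w^2/54$. Take $w^2=162/m$. With probability at least $1-\exp(-3)>0.95$, some triple has this property. Consider the first one.

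Let $P,P'$ be the distributions of the two rings on that triple. By (1), the vectors $s(x),s'(x)\in\{0,1\}^3$ have equal weight. They are thus equal or differ by exchanging two coordinates, so $|\ln(P/P')|\le w$. Pinsker's inequality gives

$$\mathrm{KL}(P\|P')\le\sum_x(P-P')\ln\frac P{P'}\le w\sqrt{2\,\mathrm{KL}(P\|P')}.$$

Hence $\mathrm{KL}(P\|P')\le2w^2$, and the laws of $n$ samples are within total variation distance $w\sqrt n$.

If $n\le m/2592$, this distance is at most $1/4$. The other variables carry no information about the coin of this triple. The estimator therefore errs with probability at least $0.95\cdot3/8>1/4$ on average over the coins, and hence for some fixed choice of the functions. □

## References

[1] T. Inazumi, T. Washio, S. Shimizu, J. Suzuki, A. Yamamoto, Y. Kawahara. Causal discovery in a binary exclusive-or skew acyclic model: BExSAM. arXiv:1401.5636, 2014.

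[2] S. Shimizu, P. O. Hoyer, A. Hyvärinen, A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7, 2006.

[3] J. Peters, D. Janzing, B. Schölkopf. Causal inference on discrete data using additive noise models. *IEEE TPAMI* 33, 2011.

[4] J. Peters, J. M. Mooij, D. Janzing, B. Schölkopf. Identifiability of causal graphs using functional models. *UAI*, 2011.

[5] S. Bongers, P. Forré, J. Peters, J. M. Mooij. Foundations of structural causal models with cycles and latent variables. *Ann. Statist.* 49, 2021.

[6] G. Lacerda, P. Spirtes, J. Ramsey, P. O. Hoyer. Discovering cyclic causal models by independent components analysis. *UAI*, 2008.

[7] H. Dai, I. Albrecht, P. Spirtes, K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. arXiv:2603.04780, 2026.

[8] F. Madaleno, F. C. Pereira, A. Markham. Coarsening linear non-Gaussian causal models with cycles. arXiv:2605.10163, 2026.

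[9] S. Oh, S. Han, G. Park. The statistical cost of causal discovery with feedback. arXiv:2609.34050, 2026.

[10] J. M. Mooij, D. Janzing, T. Heskes, B. Schölkopf. On causal discovery with cyclic additive noise models. *NIPS*, 2011.

[11] M. Gao, B. Aragam. Efficient Bayesian network structure learning via local Markov boundary search. *NeurIPS*, 2021.

[12] A. Yeredor. ICA in Boolean XOR mixtures. *ICA*, 2007.

[13] A. Painsky, S. Rosset, M. Feder. Generalized independent component analysis over finite alphabets. *IEEE Trans. Inf. Theory* 62, 2016.

[14] J. Textor, A. Idelberger, M. Liśkiewicz. Learning from pairwise marginal independencies. *UAI*, 2015.

[15] T. Szabó, E. Welzl. Unique sink orientations of cubes. *FOCS*, 2001.

[16] J. Matoušek. The number of unique-sink orientations of the hypercube. *Combinatorica* 26, 2006.

[17] M. Borzechowski, J. Doolittle, S. Weber. A universal construction for unique sink orientations. arXiv:2211.06072, 2022.

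[18] J. Mackey. A cube tiling of dimension eight with no facesharing. *Discrete Comput. Geom.* 28, 2002.

[19] Ä. Baumeler, S. Wolf. The space of logically consistent classical processes without causal order. *New J. Phys.* 18, 2016.

[20] O. Shmueli. What can be computed with indefinite causal structure? arXiv:2610.40573, 2026.

[21] J. Daemen. *Cipher and Hash Function Design Strategies Based on Linear and Differential Cryptanalysis.* PhD thesis, KU Leuven, 1995.

[22] G. P. Egorychev. The solution of van der Waerden's problem for permanents. *Adv. Math.* 42, 1981. Proved independently by D. I. Falikman, *Mat. Zametki* 29, 1981.
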